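\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf P}
\newcommand{\bN}{\mathbf N}
\newcommand{\bL}{\mathbf L}
\newcommand{\bU}{\mathbf U}

\begin{document}

\title[Selection in risk-sensitive graphon mean-field games]{Equilibrium selection in risk-sensitive linear-quadratic-Gaussian graphon mean-field games of regime change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a risk-sensitive linear-quadratic-Gaussian graphon mean-field game whose terminal cost changes when a weighted average of the states ends above a threshold. Such a game can have two self-fulfilling equilibria. We perturb the threshold by a small common Brownian noise and ask which of them survives. For constant coefficients and bounded initial states, and provided that two Riccati equations are solvable, weak equilibria exist at every noise level. Under an additional complementarity condition, all of them converge to the same equilibrium as the noise vanishes, unless the threshold equals one critical value. This value is computed from a forward McKean--Vlasov equation, in which each agent averages its risk-sensitive response over a uniformly distributed belief. The rule depends on the levels of the costs. A lump sum attached to one regime changes neither of the two equilibria, and would be ignored by risk-neutral agents. Yet, when complementarity holds for all lump sums, it moves the critical value across the whole interior of the interval of coexistence, and a larger loss favors the regime in which it is suffered. We verify this form of complementarity, under sign conditions, for scalar models with weak linear coupling and for vector models with small state-dependent stakes. The proof uses neither a potential nor an order-preserving best response.
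\end{abstract}

\maketitle

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC,LL} describes a large population of small agents by a best response problem together with a consistency condition. Graphon mean-field games (GMFGs) \cite{CH} place the agents on a dense network, and in the linear-quadratic-Gaussian (LQG) case they reduce to operator Riccati equations \cite{GCH}. When the consistency condition has several solutions, these equations do not say which one the population will follow.

Exponential costs, introduced into LQG control by Jacobson \cite{J}, model agents who are sensitive to risk. They have been used in MFGs in \cite{TZB,MB}, and with common noise in \cite{RF}; see \cite{DL} for a related robust formulation. Chen and Huang \cite{ChH} recently introduced the risk-sensitive LQG GMFG. They prove unique solvability under a contraction or a monotonicity condition, and obtain approximate Nash equilibria on finite networks. Multiple equilibria lie outside their hypotheses, and they explicitly leave common noise aside. We start from their model and show that, when both features are present, risk sensitivity helps to determine which equilibrium is played.

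For risk-neutral MFGs, selection by a vanishing common noise or by the $N$-player limit has received much attention. A scalar linear-quadratic model is solved in \cite{DF}, and a two-state model in \cite{CDFP}. In both, the selected equilibrium is the entropy solution of a conservation law; see \cite{G} for another class governed by a scalar transport equation. For potential games, the minimizers of the potential are selected in the finite state case \cite{CDe} and in the linear-quadratic case \cite{CDi}. Daudin, Jackson and Seeger \cite{DJS} prove this for the open-loop $N$-player limit of submodular potential games with generic initial data. These arguments rest on a scalar equation or a potential, and the last one also on a comparison principle. We are not aware of a selection theorem for risk-sensitive MFGs.

Several of our ideas come from economics. Frankel and Pauzner \cite{FP}, and Burdzy, Frankel and Pauzner \cite{BFP}, showed that small shocks to a public fundamental remove indeterminacy in dynamic coordination games with two actions. In static global games, the selected action is a best response to a uniform, or Laplacian, belief \cite{MS}. Heterogeneous agents are treated in \cite{SS}, and Guimaraes and Morris \cite{GM} show in a static model of currency attacks that the threshold depends on risk aversion. The latter is the closest precedent for our formula. In evolutionary learning for matrix games, entropic risk aversion favors the maximin equilibrium \cite{MGZ}.

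We add to the cost in \cite{ChH} a terminal term $\zeta(2k_\alpha^\top x_\alpha(T)+h_\alpha)$. The regime $\zeta\in\{0,1\}$ equals one when a weighted average of the terminal states exceeds $\theta-\eps W_T$, where $W$ is a common Brownian motion. One may think of regime $1$ as a crisis, of $x_\alpha$ as the amount withdrawn by agent $\alpha$, and of $h_\alpha$ as a loss that the agent cannot avoid. For $\eps=0$, both regimes are equilibria when $\theta$ lies in an interval $[\theta^0,\theta^1]$. Let $V^j$ and $u^j$ be the value and the feedback control of an agent when regime $j$ is known to prevail. Let every agent use the control
\begin{equation}\label{rule}
 u^0+\varpi\big(\gamma(V^1-V^0)\big)(u^1-u^0),\qquad
 \varpi(a)=\frac{e^a(e^a-1-a)}{(e^a-1)^2},
\end{equation}
where $\gamma>0$ is the risk sensitivity parameter, and call the resulting terminal average $\theta^*$. Under assumptions (H1)--(H3) below, we prove that regime $1$ is selected as $\eps\to0$ if $\theta<\theta^*$, and regime $0$ if $\theta>\theta^*$. The noise is small, but near $\theta^*$ it decides between outcomes whose costs differ by an amount of order one. This is why the values $V^j$ appear in the limit.

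The weight in \eqref{rule} is a nonlinear function of the private state, so the problem does not close on the mean. The common noise acts in just one direction of an infinite dimensional state space. Moreover, a risk-sensitive agent reacts to the time at which uncertainty will be resolved, and its best response need not be monotone in the regime (Remark \ref{rem:order}). We therefore prove two statements together. If uncertainty is resolved quickly, then the public belief is trapped between two travelling waves. If it is so trapped, then uncertainty is resolved more quickly still.

Our contributions are the following.
\begin{itemize}
\item For constant coefficients, bounded initial states and solvable Riccati equations, weak equilibria exist at every noise level (Theorem \ref{thm:exist}).
\item Under the further complementarity condition (H3), every weak equilibrium with small noise obeys the rule above, up to an error smaller than any power of $\eps$, as soon as $|\theta-\theta^*|\ge(2+T)\eps^2\log^2(1/\eps)$ (Theorem \ref{thm:main}). Equilibria driven by extraneous public signals are included.
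\item If (H3) holds for all constant shifts of $h$, then such a shift can place $\theta^*$ anywhere in $(\theta^0,\theta^1)$ without changing the two equilibria (Corollary \ref{cor:lump}). Hence no criterion that ignores lump sums can describe the selection.
\end{itemize}

Section \ref{sec:problem} sets up the game, and Section \ref{sec:br} treats the best response. Section \ref{sec:cons} imposes consistency, proves existence, and relates the controls to the public belief. The selection theorem is proved in Section \ref{sec:select}. Section \ref{sec:ex} verifies (H3) and solves an example, and Section \ref{sec:concl} contains closing remarks.

\section{Problem formulation and preliminary}\label{sec:problem}

We write $\|x\|_Q^2=x^\top Qx$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1];\R^n)$. The letter $C$ denotes a constant which may depend on the data, but not on $\eps$, on $\theta$, or on the equilibrium under consideration. Time arguments are often omitted.

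\subsection{Preliminary}
Fix a graphon, that is, a symmetric measurable function $g:[0,1]^2\to[0,1]$, and let $G$ be the integral operator with kernel $g$. Let $\mathcal K$ be the space of integral operators on $[0,1]$ with bounded matrix-valued kernels, normed by the essential supremum of the kernel. These operators and their adjoints map $L^1$ into $L^\infty$.

The private space is $\Omega^1=[0,1]\times\R^n\times C([0,T];\R^d)$, with coordinates $(\alpha,\xi,w)$. Under $\PP^1$, the node $\alpha$ is uniform, the initial state $\xi$ has a law that may depend on $\alpha$, and $w$ is a Brownian motion independent of $(\alpha,\xi)$. Put $\mathcal F^1_t=\sigma(\alpha,\xi,w_s:s\le t)$ and
\[
 \bar y(\alpha)=\E^1[y\,|\,\alpha].
\]
A function on $[0,1]$ is identified with the random variable obtained by evaluating it at $\alpha$.

A \emph{public basis} is a filtered probability space $(\Omega^0,(\mathcal F^0_t)_{t\le T},\PP^0)$ satisfying the usual conditions and carrying a scalar $(\mathcal F^0_t)$-Brownian motion $W$. Its filtration may be larger than that of $W$. On $\Omega^0\times\Omega^1$ we use $\PP=\PP^0\otimes\PP^1$, $\mathcal F_t=\mathcal F_t^0\otimes\mathcal F_t^1$ and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We also set
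\[
 \mathcal E_t(c)=\exp\Big(\int_t^Tc^\top\dd w-\frac12\int_t^T|c|^2\dd s\Big).
\]
The integrands $c$ below grow at most linearly in the running supremum of $|w|$, so Girsanov's theorem applies to them \cite[Corollary 3.5.16]{KS}.

\subsection{Graphon MFG of regime change}
An \emph{environment} consists of a public basis, an $\mathcal F^0_T$-measurable regime $\zeta\in\{0,1\}$, and a bounded measurable mean-field $m_t(\alpha)\in\R^n$ which is continuous in $t$ and $(\mathcal F_t^0)$-adapted. With $z=Gm$, the state satisfies
\begin{equation}\label{state}
 \dd x=(Ax+Bu+Dz)\dd t+\sigma\dd w,\qquad x_0=\xi .
\end{equation}
The cost is $J(u)=\E[e^{\gamma\Lambda_0}]$, where
\begin{equation}\label{cost}
 \Lambda_t=\int_t^T\big(\|x-\Gamma z\|_Q^2+\|u\|_R^2\big)\dd s+\|x_T-\Gamma_fz_T\|_{Q_f}^2+\zeta\,(2k^\top x_T+h).
\end{equation}
The expectation includes integration over $\alpha$. Since the control can be changed on any measurable set of nodes, a minimizer of $J$ minimizes the cost on each such set. The weights of the terminal average are given by a function $\phi$.

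\textbf{(H1)} The matrices in \eqref{state}--\eqref{cost} are constant, with $Q,Q_f\ge0$ and $R>0$, and $\gamma>0$. The initial state $\xi$ is bounded. The functions $k,\phi:[0,1]\to\R^n$ and $h:[0,1]\to\R$ are bounded and measurable.

Let $K=BR^{-1}B^\top$ and consider
\begin{equation}\label{ric1}
 \dot\Pi+\Pi A+A^\top\Pi-\Pi(K-2\gamma\sigma\sigma^\top)\Pi+Q=0,\qquad\Pi(T)=Q_f .
\end{equation}
With $A_0=A-K\Pi$, $A_\gamma=A_0+2\gamma\sigma\sigma^\top\Pi$, $H=\Pi D-Q\Gamma$ and $H_f=-Q_f\Gamma_f$, consider also
\begin{equation}\label{ric2}
 \dot\bP+\bP(A_0+DG-K\bP)+A_\gamma^\top\bP+HG=0,\qquad\bP(T)=H_fG .
\end{equation}

\textbf{(H2)} Equation \eqref{ric1} has a solution on $[0,T]$, and \eqref{ric2} has a solution $\bP\in C^1([0,T];\mathcal K)$.

We put $\bN=DG-K\bP$, and denote by $\Psi(s,t)$ the fundamental matrix of $A_\gamma$.

\begin{remark}
These are the Riccati equations of \cite{ChH}, the second being multiplied by $G$. They do not involve $k$, $h$ or $\phi$. The first is solvable if $K\ge2\gamma\sigma\sigma^\top$, as assumed there. For the second, it suffices that the matrix equation obtained by replacing $G$ with a number $\lambda$ be solvable for each $\lambda$ in the spectrum of $G$. Indeed, its solution is smooth in $\lambda$ and vanishes at $\lambda=0$. The functional calculus then gives $\bP=P_1G+G\mathbf P_2G$, with a matrix $P_1$ and a bounded operator $\mathbf P_2$ on $L^2$, and this belongs to $\mathcal K$.
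\end{remark}

A progressively measurable control $u$ is \emph{admissible} if $u+R^{-1}B^\top\Pi x$ is bounded. No particular bound is imposed; see also Remark \ref{rem:adm}.

\begin{definition}\label{def:eq}
Let $\eps\ge0$ and $\theta\in\R$. A \emph{weak equilibrium}, or simply an equilibrium, is an environment together with an admissible control $u$ such that:
\begin{itemize}
\item[(i)] $u$ minimizes $J$ among admissible controls;
\item[(ii)] $m_t=\bar x_t$ for all $t$;
\item[(iii)] almost surely, $\zeta=1$ if $\langle\phi,m_T\rangle+\eps W_T>\theta$, and $\zeta=0$ if $\langle\phi,m_T\rangle+\eps W_T<\theta$.
\end{itemize}
\end{definition}

For $k=0$ and $h=0$, conditions (i) and (ii) describe the game of \cite{ChH}. The moving threshold $\theta-\eps W_t$ can be viewed as an uncontrolled state coordinate shared by all agents. Assumptions (H1) and (H2) are in force from now on.

\section{The best response}\label{sec:br}

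Fix an environment. Every admissible control can be written as
\begin{equation}\label{param}
 u=-R^{-1}B^\top(\Pi x+\bP m)+v
\end{equation}
with $v$ bounded, and we regard $J$ as a function of $v$. It is convex, because $(x,u)$ is affine in $v$. Let $\dd\chi=A_0\chi\dd t+\sigma\dd w$ with $\chi_0=0$, and let $\chi^*=\sup_t|\chi_t|$. Then
\begin{equation}\label{yeq}
 x=\chi+y,\qquad \dot y=A_0y+\bN m+Bv,\qquad y_0=\xi .
\end{equation}
In particular $y$ is bounded and $\bar x=\bar y$. For the existence proof we also allow a constraint.

\textbf{Problem (BR$_M$).} Given $M\in(0,\infty]$, minimize $J$ over bounded progressively measurable $v$ with $\|v\|_R\le M$.

It\^o's formula for $x^\top\Pi x$, together with \eqref{ric1}, gives
\begin{equation}\label{square}
 e^{\gamma\Lambda_0}=\mathcal E_0(2\gamma\sigma^\top\Pi x)\,e^{\gamma\mathcal L(x,v)},
\end{equation}
where
\begin{align*}
 \mathcal L(x,v)={}&\int_0^T\big\{\|v-R^{-1}B^\top\bP m\|_R^2+2x^\top Hz+\|\Gamma z\|_Q^2+\operatorname{Tr}(\sigma\sigma^\top\Pi)\big\}\dd t\\
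 &+\xi^\top\Pi(0)\xi+2x_T^\top(H_fz_T+\zeta k)+\|\Gamma_fz_T\|^2_{Q_f}+\zeta h .
\end{align*}

\begin{lemma}\label{lem:dom}
If $m$ and $v$ are bounded by $M'$, then
\[
 e^{\gamma\Lambda_0}\le\mathcal E_0(2\gamma\sigma^\top\Pi\chi)\,e^{C_{M'}(1+\chi^*)}.
\]
Moreover, $\mathcal E_0(2\gamma\sigma^\top\Pi\chi)e^{c\chi^*}$ is integrable for every $c$.
\end{lemma}
\begin{proof}
The pair $(x,u)$ differs from $(\chi,-R^{-1}B^\top\Pi\chi)$ by a bounded process. Hence $\Lambda_0$ differs by at most $C_{M'}(1+\chi^*)$ from its value when $\xi$, $m$, $v$ and $\zeta$ vanish, and we apply \eqref{square} to that case. Under the density $\mathcal E_0(2\gamma\sigma^\top\Pi\chi)$, the process $\chi$ has drift $A_\gamma\chi$ and is still Gaussian.
\end{proof}

Given $v$, let $\mathbb Q$ be the probability with density $e^{\gamma\Lambda_0}/J(v)$, and define
\begin{equation}\label{edef}
 e_t=\E_t^{\mathbb Q}\Big[\Psi(T,t)^\top(H_fz_T+\zeta k)+\int_t^T\Psi(s,t)^\top Hz_s\dd s\Big]-\bP(t)m_t .
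\end{equation}

\begin{theorem}\label{thm:br}
If $v$ solves Problem (BR$_M$), then, $\dd t\otimes\PP$-almost everywhere, $v$ is the projection of $-R^{-1}B^\top e$ on the ball $\{\|\cdot\|_R\le M\}$ for the norm $\|\cdot\|_R$. In particular, $v=-R^{-1}B^\top e$ if $M=\infty$.
\end{theorem}
\begin{proof}
Let $v'$ be a competitor. Put $\delta v=v'-v$ and $\delta x_s=\int_0^s\Psi(s,t)B\delta v_t\dd t$. We claim that
\begin{equation}\label{vari}
 J(v)\le\E\big[e^{\gamma\Lambda_0}\exp\big(\gamma\mathcal L(x+\delta x,v')-\gamma\mathcal L(x,v)\big)\big].
\end{equation}
Consider first any two feasible controls $v,v'$ which are constant on the intervals $(t_i,t_{i+1}]$ of a partition, with $\mathcal F_{t_i}$-measurable values. Let $c=2\gamma\sigma^\top\Pi x$ and $\delta c=2\gamma\sigma^\top\Pi\delta x$. The bounded process $\delta c$ is $\mathcal F_{t_i}$-measurable on $(t_i,t_{i+1}]$. Therefore the map $\mathcal S$ that replaces $w$ by $w+\int_0^\cdot\delta c\,\dd t$ has an adapted inverse, constructed interval by interval. It leaves the environment unchanged.

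The control $v''=v'\circ\mathcal S^{-1}$ is feasible. Since $A_\gamma\delta x=A_0\delta x+\sigma\delta c$, its state satisfies $x''\circ\mathcal S=x+\delta x$. Girsanov's theorem gives $\E[f]=\E[(f\circ\mathcal S)\,\mathcal E_0(-\delta c)]$ for $f\ge0$, and direct computation shows that
\[
 \big(\mathcal E_0(2\gamma\sigma^\top\Pi x'')\circ\mathcal S\big)\,\mathcal E_0(-\delta c)=\mathcal E_0(c).
\]
By \eqref{square}, the right side of \eqref{vari} equals $J(v'')$, and so it is at least the optimal cost. For general $v,v'$, approximate both by such controls and use Lemma \ref{lem:dom}. This proves \eqref{vari}.

The difference of the two values of $\mathcal L$ in \eqref{vari} is bounded. We may thus replace $v'$ by $v+s\,\delta v$ and differentiate at $s=0+$. After Fubini's theorem, the result is
\[
 \E^{\mathbb Q}\int_0^T(Rv+B^\top e)^\top(v'-v)\dd t\ge0 .
\]
As $v'$ is arbitrary and $\mathbb Q$ is equivalent to $\PP$, this characterizes the projection.
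\end{proof}

\begin{remark}\label{rem:adm}
A solution of (BR$_\infty$) is optimal among all square integrable controls $u'$. Indeed, the derivative of $\Lambda_0$ in a direction $\delta v$ is bounded by a constant times $(1+\chi^*)\|\delta v\|_{L^2[0,T]}$. Its $\mathbb Q$-mean vanishes for bounded $\delta v$, hence by truncation whenever $\E^{\mathbb Q}\int_0^T|\delta v|^2\dd t<\infty$. If $J(u')<\infty$, then $\int_0^T|u'|^2\dd t$ has an exponential moment, and the entropy inequality gives this integrability. Convexity completes the argument.
\end{remark}

\section{Consistency condition}\label{sec:cons}

By \eqref{yeq}, condition (ii) of Definition \ref{def:eq} is equivalent to
\begin{equation}\label{meq}
 \dot m=(A_0+\bN)m+B\bar v,\qquad m_0=\bar\xi .
\end{equation}
In that case \eqref{ric2} gives $\frac{\dd}{\dd s}[\Psi(s,t)^\top\bP m]=\Psi(s,t)^\top(\bP B\bar v-Hz)$, and \eqref{edef} becomes
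\begin{equation}\label{eeq}
 e_t=\E_t^{\mathbb Q}\Big[\zeta\Psi(T,t)^\top k+\int_t^T\Psi(s,t)^\top\bP B\bar v_s\dd s\Big].
\end{equation}

\begin{lemma}\label{lem:apriori}
There is a constant $M_0$, independent of $M$, such that $\|v\|_R+|e|+|m|+|y|\le M_0$ whenever $v$ solves (BR$_M$) and \eqref{meq} holds.
\end{lemma}
\begin{proof}
Theorem \ref{thm:br} gives $|v|\le C|e|$. By \eqref{eeq}, $\|e_t\|_\infty\le C+C\int_t^T\|e_s\|_\infty\dd s$. Apply Gronwall's inequality, and then \eqref{meq} and \eqref{yeq}.
\end{proof}

\subsection{Existence}
We discretize the common noise and pass to a weak limit, following the scheme of \cite{CDL}. Convexity lets us treat the entire private control as one random variable in a weakly compact set.

\begin{theorem}\label{thm:exist}
Under (H1)--(H2), an equilibrium exists for every $\eps\ge0$ and $\theta\in\R$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} Fix a finite $M>M_0$. Let $\mathbb B$ be the set of $(\mathcal F^1_t)$-progressively measurable controls on $\Omega^1$ with $\|v\|_R\le M$. With the weak topology of $L^2([0,T]\times\Omega^1)$, it is convex, compact and metrizable. For $v\in\mathbb B$ let $m[v]$ solve \eqref{meq}. Let $\mathcal J(v',v,j)$ be the cost of $v'\in\mathbb B$ against the mean-field $m[v]$ and the regime $j$.

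If $v_N\to v$ weakly, then $m_t[v_N]\to m_t[v]$ weakly for each $t$. Hence $\langle\phi,m_T[v_N]\rangle$ converges, and $Gm_t[v_N]$ and $\bP m_t[v_N]$ converge boundedly almost everywhere. By Lemma \ref{lem:dom}, $\mathcal J(v',v_N,j)\to\mathcal J(v',v,j)$ uniformly in $v'$. The same lemma shows that $\mathcal J$ is bounded, and norm continuous in $v'$. It is also convex in $v'$. Thus $\mathcal J$ is jointly lower semicontinuous, and jointly continuous if $v'$ is given the norm topology.

\textbf{Step 2.} Let $W^N$ be a linearly interpolated simple random walk with $N$ steps, scaled to converge to Brownian motion. Equip the finite space $\{-1,1\}^N$ with the filtration of $W^N$. Consider pairs $(v,\varsigma)$, where $v$ is an adapted $\mathbb B$-valued function on this space and $\varsigma$ is a $[0,1]$-valued function. Associate with $(v,\varsigma)$ all pairs $(v',\varsigma')$ such that $v'$ minimizes
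\[
 \E\big[\varsigma\,\mathcal J(v',v,1)+(1-\varsigma)\mathcal J(v',v,0)\big],
\]
and $\varsigma'$ equals $1$ where $\langle\phi,m_T[v]\rangle+\eps W^N_T>\theta$ and $0$ where the reverse strict inequality holds. By Step 1, this correspondence has a closed graph and nonempty convex values, on a compact convex subset of a locally convex space. It has a fixed point $(v^N,\varsigma^N)$ by the Kakutani--Fan--Glicksberg theorem \cite{Gl}. Draw $\zeta^N\in\{0,1\}$ with conditional mean $\varsigma^N$.

\textbf{Step 3.} Along a subsequence, the law of $(W^N,v^N,\zeta^N)$ converges to a law $\PP^0$ on $\Omega^0=C[0,T]\times\mathbb B\times\{0,1\}$, whose coordinates we call $(W,v,\zeta)$. Use the usual augmentation of the filtration generated by $(W_{\cdot\wedge t},v1_{[0,t]})$, with $\zeta$ added at time $T$. Independence of future increments passes to the limit, so $W$ is a Brownian motion in this filtration. The weak and norm topologies of $\mathbb B$ have the same Borel sets. Hence $v$ has a progressively measurable version on $\Omega^0\times\Omega^1$. Take $m=m[v]$. Condition (ii) holds, and so does (iii), because it defines a closed subset of $\Omega^0$.

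Call $\mathcal V(W,v)$ a test strategy if, on each interval $(t_i,t_{i+1}]$ of a partition, it is a convex combination of finitely many fixed elements of $\mathbb B$, with weights continuous in $(W_{\cdot\wedge t_i},v1_{[0,t_i]})$. For a test strategy, Step 1 and the optimality of $v^N$ give
\begin{align*}
 \E\mathcal J(v,v,\zeta)&\le\liminf_N\E\mathcal J(v^N,v^N,\zeta^N)\\
 &\le\lim_N\E\mathcal J(\mathcal V(W^N,v^N),v^N,\zeta^N)=\E\mathcal J(\mathcal V(W,v),v,\zeta).
\end{align*}
Test strategies are dense in $L^2$ among the feasible controls of (BR$_M$). To see this, approximate a control by step processes, then by processes taking finitely many values in $\mathbb B$, and finally approximate indicator functions by continuous weights. Thus $v$ solves (BR$_M$). By Lemma \ref{lem:apriori}, $\|v\|_R\le M_0<M$. Since $J$ is convex, $v$ solves (BR$_\infty$).
\end{proof}

\subsection{The games with a known regime}
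Define $\kappa,b\in C^1([0,T];L^\infty)$ by
\begin{equation}\label{kappa}
 \kappa(t)=\Psi(T,t)^\top k-\int_t^T\Psi(s,t)^\top\bP K\kappa(s)\dd s,\qquad b=-K\kappa .
\end{equation}
For $j\in\{0,1\}$ and an initial condition $m^j_t=m$, solve $\dot m^j=(A_0+\bN)m^j+jb$ on $[t,T]$. Put $z^j=Gm^j$ and $S^j=\bP m^j+j\kappa$. Then $\dot S^j+A_\gamma^\top S^j+Hz^j=0$ and $S^j_T=H_fz^j_T+jk$. Set
\begin{align*}
 V^j(t,x,m)={}&x^\top\Pi(t)x+2x^\top S_t^j+jh+\|\Gamma_fz^j_T\|^2_{Q_f}\\
 &+\int_t^T\big\{(S^j)^\top\big[2Dz^j-(K-2\gamma\sigma\sigma^\top)S^j\big]+\|\Gamma z^j\|_Q^2+\operatorname{Tr}(\sigma\sigma^\top\Pi)\big\}\dd s .
\end{align*}
This is also a function of $\alpha$. Along $m^j$ it is the quadratic solution of the dynamic programming equation found in \cite[Section 3]{ChH}. That is,
\begin{align*}
 &\partial_tV^j+\partial_mV^j[(A_0+\bN)m+jb]+\operatorname{Tr}(\sigma\sigma^\top\Pi)+\tfrac\gamma2|\sigma^\top\nabla_xV^j|^2\\
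 &\qquad+\min_u\big\{(Ax+Bu+DGm)^\top\nabla_xV^j+\|x-\Gamma Gm\|_Q^2+\|u\|_R^2\big\}=0 .
\end{align*}
Suppose that an environment satisfies $\dot m=(A_0+\bN)m+f$ with $f$ bounded. Apply It\^o's formula to $V^0$ and to $V^1$, and evaluate the result at $j=\zeta$. For every admissible control,
\begin{equation}\label{verif}
\begin{aligned}
 e^{\gamma\Lambda_t}&=e^{\gamma V^\zeta(t,x_t,m_t)}\,e^{\gamma\mathcal R_t}\,\mathcal E_t\big(2\gamma\sigma^\top(\Pi x+\bP m+\zeta\kappa)\big),\\
 \mathcal R_t&=\int_t^T\big\{\|v+\zeta R^{-1}B^\top\kappa\|_R^2+\partial_mV^\zeta[f-\zeta b]\big\}\dd s .
\end{aligned}
\end{equation}

Take $\zeta\equiv j$ and $m=m^j$, started from $\bar\xi$ at time $0$. By \eqref{verif}, the control $v=-jR^{-1}B^\top\kappa$ is optimal, and it satisfies \eqref{meq}. Denote the resulting state and control by $(x^j,u^j)$, and put
\[
 \theta^j=\langle\phi,m^j_T\rangle .
\]
For $\eps=0$, the pair $(x^0,u^0)$ is an equilibrium if $\theta\ge\theta^0$, and $(x^1,u^1)$ is one if $\theta\le\theta^1$. None of these objects depends on $h$.

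Let $\bU(s,t)$ be the evolution operator of $A_0+\bN$. The variable $m$ enters $V^j$ only through the operators $G\bU(s,t)$ and $\bP(s)\bU(s,t)$, which belong to $\mathcal K$. Hence $|\partial_mV^j[f]|\le C(1+|x|)\|f\|_{L^1}$ for $|m|\le M_0$. Since $m^1-m^0$ does not depend on $m$, the quadratic terms cancel in $V^1-V^0$, and
\begin{equation}\label{Delta}
 \Delta(t,x,m):=V^1-V^0=2\kappa(t)^\top x+\bL(t)m+\Delta_0(t)+h .
\end{equation}
Here $\bL\in C^1([0,T];\mathcal K)$ and $\Delta_0\in C^1([0,T];L^\infty)$ do not depend on $h$. The quantities $\kappa$, $b$ and $\bL$ are linear in $k$.

\subsection{The response to the public belief}
Define the c\`adl\`ag belief process and the remaining uncertainty by
\begin{equation}\label{pI}
 p_t=\PP^0(\zeta=1\,|\,\mathcal F^0_t),\qquad I_t=\E_t\int_t^Tp_s(1-p_s)\dd s .
\end{equation}
Let
\[
 \pi(p,a)=\frac{pe^a}{1-p+pe^a},\qquad a_t=\gamma\Delta(t,x_t,m_t).
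\]

\begin{lemma}\label{lem:resp}
In every equilibrium, for $j=0,1$,
\begin{align}
 |e_t-j\kappa(t)|&\le Ce^{C|x_t|}\,|p_t-j|,\label{resp1}\\
 |e_t-\pi(p_t,a_t)\kappa(t)|&\le Ce^{C|x_t|}\,I_t.\label{resp2}
\end{align}
\end{lemma}
\begin{proof}
Write $Z_t$ for a factor $Ce^{C|x_t|}$ whose constant may change. By Lemma \ref{lem:apriori}, $\E^1Z_t\le C$ and $e^{|a_t|}\le Z_t$. We use \eqref{verif} with $v=-R^{-1}B^\top e$ and $f=-K\bar e$.

The process $w$ is a Brownian motion for the filtration $\mathcal H_t=\mathcal F^0_T\otimes\mathcal F^1_t$. Let $\hat\E_t$ be the conditional expectation given $\mathcal H_t$, weighted by the stochastic exponential in \eqref{verif}. Under it, $x$ has drift $A_\gamma x$ plus a bounded term. So for every fixed $c$,
\begin{equation}\label{gauss}
 \hat\E_t\exp\Big(c\sup_{s\ge t}|x_s|\Big)\le Z_t .
\end{equation}
Put $\Xi_t=\hat\E_te^{\gamma\mathcal R_t}$. Since $|\mathcal R_t|\le C(1+\sup_{s\ge t}|x_s|)$, \eqref{gauss} and Jensen's inequality give $1/Z_t\le\Xi_t\le Z_t$. For bounded $\mathcal H_t$-measurable $F$, Bayes' formula and \eqref{verif} yield
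\begin{equation}\label{bayes}
 \E^{\mathbb Q}_tF=\frac{\E_t[Fe^{\zeta a_t}\Xi_t]}{\E_t[e^{\zeta a_t}\Xi_t]},\qquad\text{and so}\qquad\E^{\mathbb Q}_t|F|\le Z_t\,\E_t|F| .
\end{equation}

Let $\rho^j_t=\E^1|e_t-j\kappa(t)|$. Subtract $j$ times \eqref{kappa} from \eqref{eeq}. By \eqref{bayes},
\[
 |e_t-j\kappa(t)|\le Z_t\Big(|p_t-j|+\E_t\int_t^T\rho^j_s\dd s\Big).
\]
Apply $\E^1$ and iterate the resulting inequality. As $|p_t-j|$ is a martingale and $\rho^j$ is bounded, we obtain $\rho^j_t\le C|p_t-j|$. Substituting this back gives \eqref{resp1}.

By \eqref{resp1} with $j=\zeta$,
\[
 |\mathcal R_t|\le C\exp\Big(C\sup_{s\ge t}|x_s|\Big)\int_t^T|p_s-\zeta|\dd s .
\]
In $|e^{\gamma\mathcal R_t}-1|\le\gamma|\mathcal R_t|e^{\gamma|\mathcal R_t|}$, use this bound for the first factor and the earlier linear bound in the exponent. Then \eqref{gauss} gives $|\Xi_t-1|\le Z_t\int_t^T|p_s-\zeta|\dd s$. Since $\E_s|p_s-\zeta|=2p_s(1-p_s)$, we have $\E_t|\Xi_t-1|\le Z_tI_t$. Take $F=\zeta$ in \eqref{bayes} and replace $\Xi_t$ by $1$. Both denominators are at least $1/Z_t$, so
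\[
 |\E^{\mathbb Q}_t\zeta-\pi(p_t,a_t)|\le Z_tI_t .
\]
Finally, \eqref{eeq} and \eqref{kappa} give
\[
 e_t-\kappa(t)\E_t^{\mathbb Q}\zeta=-\E^{\mathbb Q}_t\int_t^T\Psi(s,t)^\top\bP K(\bar e_s-\zeta\kappa(s))\dd s .
\]
By \eqref{bayes}, this is bounded by $Z_t\E_t\int_t^T\rho^\zeta_s\dd s\le Z_tI_t$.
\end{proof}

\section{Equilibrium selection}\label{sec:select}

\subsection{The Laplacian flow}
The average of the tilted belief over a uniform $p$ is the function in \eqref{rule}:
\[
 \varpi(a)=\int_0^1\pi(p,a)\dd p .
\]
It increases strictly from $0$ to $1$, and $\varpi(a)+\varpi(-a)=1$. For $0<p<1$, $\pi(p,\cdot)$ is a translate of the logistic function. Hence each derivative of $\pi$ in $a$ is bounded uniformly in $p$, and each derivative of $\varpi$ is bounded.

For $y\in L^\infty(\Omega^1;\R^n)$, put
\[
 a(t,y)=\gamma\Delta(t,\chi_t+y,\bar y),\qquad F(t,y)=A_0y+\bN\bar y+b\,\varpi(a(t,y)).
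\]
Uniformly in $t$, the map $F(t,\cdot)$ is Lipschitz on $L^\infty$ and has a Lipschitz derivative. Picard iteration, with time integrals taken pointwise on $\Omega^1$, therefore solves
\begin{equation}\label{flow}
 \dot Y_s=F(s,Y_s),\qquad Y_t=y,\qquad t\le s\le T.
\end{equation}
We call this the \emph{Laplacian flow}. The process $\chi+Y$ is the state under the control \eqref{rule}. Define
\begin{equation}\label{thetastar}
 \Phi(t,y)=\langle\phi,\bar Y_T\rangle,\qquad\theta^*=\Phi(0,\xi).
\end{equation}
Let $\lambda(t,y)$ be the value at time $t$ of the solution of the adjoint equation
\begin{equation}\label{adj}
 -\dot\lambda=A_0^\top\lambda+\bN^*\bar\lambda+\gamma(2\kappa\nu+\bL^*\bar\nu),\quad
 \nu_s=\varpi'(a(s,Y_s))\,b^\top\lambda_s,\quad\lambda_T=\phi .
\end{equation}
By Gronwall's inequality, $\lambda(t,y)$ is bounded in $L^\infty$ and Lipschitz in $y$, and
\[
 \Phi(t,y')-\Phi(t,y)=\E^1[\lambda(t,y)^\top(y'-y)]+O(\|y'-y\|_\infty^2).
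\]
The identity $\lambda_s=\lambda(s,Y_s)$ shows that $\lambda(t,y)$ is also Lipschitz in $t$, for $y$ in a bounded set. The Lipschitz estimates in $y$ hold in the $L^1$ norm as well, which ensures measurability when $y$ depends on $\omega^0\in\Omega^0$.

Let $y_t=\xi+\int_0^t\dot y_s\dd s$ be any path with $\dot y$ bounded. Over $[t,t+\delta]$, it deviates from the flow started at $(t,y_t)$ by $\int_t^{t+\delta}(\dot y_s-F(s,y_s))\dd s+O(\delta^2)$. The function $\Phi$ is constant along the flow. Summing over a fine partition, we get
\begin{equation}\label{chain}
 \Phi(t,y_t)=\theta^*+\int_0^t\E^1\big[\lambda(s,y_s)^\top(\dot y_s-F(s,y_s))\big]\dd s .
\end{equation}

\textbf{(H3)} (Complementarity condition). There is $c_0>0$ such that, for all $t$ and all bounded $\mathcal F_t^1$-measurable $y$,
\[
 b(t)^\top\lambda(t,y)\ge0,\qquad\E^1[b(t)^\top\lambda(t,y)]\ge c_0 .
\]

The vector $b$ is the extra drift chosen by an agent who expects regime $1$. Thus (H3) says that this expectation pushes the terminal average towards regime $1$. It involves neither the common noise nor the unknown equilibrium. Sufficient conditions are given in Section \ref{sec:ex}.

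\begin{lemma}\label{lem:reduce}
Assume (H1)--(H3). In an equilibrium, let $X_t=\Phi(t,y_t)+\eps W_t-\theta$. Then $X_0=\theta^*-\theta$, and
\begin{equation}\label{scalar}
\begin{gathered}
 \dd X_t=(\beta_t(p_t)+\varrho_t)\dd t+\eps\dd W_t,\qquad|\varrho_t|\le C_1I_t,\\
 \zeta=1\ \text{on }\{X_T>0\},\qquad\zeta=0\ \text{on }\{X_T<0\},
\end{gathered}
\end{equation}
where $\beta_t\in C^1[0,1]$ is an $(\mathcal F^0_t)$-adapted random function with
\begin{equation}\label{beta}
 \int_0^1\beta_t(p)\dd p=0,\qquad c_1\le\beta_t'\le C_1,\qquad|\beta_t(p)-\beta_s(p)|\le C_1|t-s| .
\end{equation}
The constants $c_1,C_1>0$ do not depend on $\eps$, $\theta$ or the equilibrium.
\end{lemma}
\begin{proof}
Put $\mu_t=b(t)^\top\lambda(t,y_t)$ and
\[
 \beta_t(p)=\E^1\big[\mu_t\,(\pi(p,a_t)-\varpi(a_t))\big].
\]
We have $\dot y_t-F(t,y_t)=-Ke_t-b\,\varpi(a_t)$. So \eqref{scalar} follows from \eqref{chain}, \eqref{resp2} and Definition \ref{def:eq}(iii). The integral of $\beta_t$ vanishes by the definition of $\varpi$. Next, $e^{-|a|}\le\partial_p\pi\le e^{|a|}$ and $\E^1e^{|a_t|}\le C$. This gives the upper bound on $\beta'_t$. The lower bound follows from (H3) and
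\[
 \E^1[\mu_te^{-|a_t|}]\ge(\E^1\mu_t)^2/\E^1[\mu_te^{|a_t|}].
\]

It remains to prove that $\beta$ is Lipschitz in time, although $a_t$ is not. Fix $\omega^0$ and $p$, and let $f=\pi(p,\cdot)-\varpi$. The map $t\mapsto\mu_t$ is Lipschitz in $L^\infty$. By \eqref{Delta},
\[
 a_{t+\delta}-a_t=2\gamma\kappa(t)^\top\sigma(w_{t+\delta}-w_t)+O(\delta(1+\chi^*)).
\]
Taylor's formula then gives
\begin{equation}\label{taylor}
 \beta_{t+\delta}(p)-\beta_t(p)=2\gamma\,\E^1\big[\mu_tf'(a_t)\kappa(t)^\top\sigma(w_{t+\delta}-w_t)\big]+O(\delta).
\end{equation}
The factor $\mu_t$ depends on the future of $w$. In \eqref{flow} and \eqref{adj}, started from $(t,y_t)$, hold the bounded functions $\bar Y$, $\bar\lambda$ and $\bar\nu$ fixed. What remains is a pair of finite dimensional differential equations driven by $\chi$. They express $\mu_t$ as a function of $(\alpha,y_t,\chi_t)$ and of the path $(w_s-w_t)_{s\ge t}$, uniformly Lipschitz in this path for the supremum norm.

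Replace the path by $(w_{s\vee(t+\delta)}-w_{t+\delta})_{s\ge t}$. After this replacement, the expectation in \eqref{taylor} is zero by independence. The replacement changes $\mu_t$ by at most $C\sup_{t\le s\le t+\delta}|w_s-w_t|$. Hence the original expectation is $O(\delta)$.
\end{proof}

\subsection{Resolution of uncertainty}
The next lemma concerns only \eqref{scalar}--\eqref{beta}. If $\varrho$ were zero and $\beta$ deterministic, this system would represent a viscous conservation law with a standing shock. The difficulty is that $\varrho$ is a priori of order one. We use shifted travelling waves with a small additive correction, as in Fife and McLeod \cite{FM}, and bound $\varrho$ by the distance from the belief to these waves. Put
\[
 L=\log^2(1/\eps),\qquad\ell=L\eps^2,\qquad\ell_1=(2+T)\ell .
\]

\begin{lemma}\label{lem:key}
Let $l\ge4$. There are $\eps_0,C>0$, depending only on $c_1,C_1,T,l$, with the following property. Suppose that $0<\eps\le\eps_0$, and that \eqref{pI}, \eqref{scalar} and \eqref{beta} hold on some public basis. Then, almost surely for each $t$,
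\begin{gather}
 p_t\le C\eps^l\ \text{ on }\{X_t\le-\ell_1\},\qquad 1-p_t\le C\eps^l\ \text{ on }\{X_t\ge\ell_1\},\label{key1}\\
 I_t\le CL^4\eps^2.\label{key2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\eta=\eps^l$. Throughout, $\eps$ is small in terms of $c_1,C_1,T,l$.

\textbf{Step 1.} We construct the barriers. Let $q_t(p)=-2\int_0^p\beta_t(p')\dd p'$. This function vanishes at $0$ and $1$, and $-2C_1\le q_t''\le-2c_1$. Thus
\[
 c_1p(1-p)\le q_t(p)\le C_1p(1-p),\qquad|q_t(p)-q_s(p)|\le4C_1|t-s|\,p(1-p).
\]
Define $\Theta_t:\R\to(0,1)$ by $\int_{1/2}^{\Theta_t(x)}\dd p/q_t(p)=x$. Then
\[
 \Theta_t'=q_t(\Theta_t),\qquad\tfrac12\Theta_t''=-\beta_t(\Theta_t)q_t(\Theta_t),
\]
and both $\Theta_t(-x)$ and $1-\Theta_t(x)$ are at most $e^{-c_1x}$ for $x\ge0$. Differentiating the definition in $t$, we find for almost every $t$ and all $x$ that
\begin{equation}\label{dtTheta}
 |\partial_t\Theta_t(x)|\le C|x|\,q_t(\Theta_t(x))\le\tfrac14L\,q_t(\Theta_t(x))+\eta .
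\end{equation}
For the last inequality, note that the middle term is $O(|x|e^{-c_1|x|})$, which is smaller than $\eta$ when $C|x|>L/4$. Set
\[
 p^\pm_t=\Theta_t\Big(\frac{X_t\pm\ell(1+T-t)}{\eps^2}\Big),\qquad U^\pm_t=\pm(p^\pm_t-p_t)+\eta(1+T-t).
\]
The terminal condition in \eqref{scalar} and $e^{-c_1L}\le\eta$ give $U^\pm_T\ge0$.

The field $\Theta$ is adapted and Lipschitz in $t$, with jointly continuous $\Theta'$ and $\Theta''$. By It\^o's formula, $U^\pm$ is the sum of a martingale and an absolutely continuous process. The drift is bounded by $C\eps^{-2}$ in absolute value. By \eqref{dtTheta}, it is at most
\begin{equation}\label{drift}
 -\eps^{-2}q_t(p_t^\pm)\Big[\pm\big(\beta_t(p_t^\pm)-\beta_t(p_t)\big)-C_1I_t+\tfrac34\ell\Big].
\end{equation}

We argue by backward induction. Suppose that, for some $t_0\in[0,T]$, each $s\in[t_0,T]$ and both signs, we have almost surely
\begin{equation}\label{ind}
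 U^\pm_s\ge-\eta,\qquad C_1I_s\le c_1U^\pm_s+\ell/4,\qquad I_s\le\eps .
\end{equation}
This holds for $t_0=T$. In Steps 2--4 we take $t\ge t_0$, and the constants do not depend on $t_0$.

\textbf{Step 2.} We trap the belief. The first inequality in \eqref{ind} and \eqref{beta} imply $\pm(\beta_s(p^\pm_s)-\beta_s(p_s))\ge c_1U^\pm_s-C\eta$. With the second inequality, the bracket in \eqref{drift} is at least $\ell/4$. Therefore $U^\pm$ is a supermartingale on $[t_0,T]$, and
\begin{equation}\label{super}
 U^\pm_t\ge\frac{c_1L}4\,\E_t\int_t^Tp^\pm_s(1-p^\pm_s)\dd s\ge0 .
\end{equation}
On $\{X_t\le-\ell_1\}$ we have $p_t^+\le e^{-c_1L}\le\eta$, and on $\{X_t\ge\ell_1\}$ we have $1-p_t^-\le\eta$. This proves \eqref{key1}. By right continuity, it holds simultaneously for all $t\ge t_0$.

\textbf{Step 3.} We estimate the exit time $\tau_t=\inf\{s\ge t:|X_s|\ge\ell_1\}\wedge T$. It suffices to work on $\{|X_t|<\ell_1\}$. The zero $p^*_s$ of $\beta_s$ is adapted and Lipschitz in $s$. Let $\tilde p_s=p_s-p^*_s$, so that $\tilde p_s\beta_s(p_s)\ge c_1\tilde p_s^2$ and $|\beta_s(p_s)|\le C_1|\tilde p_s|$. Put
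\[
 \mathsf T=\E_t(\tau_t-t),\qquad\mathsf N=\E_t\int_t^{\tau_t}\tilde p_s^2\dd s .
\]
By \eqref{ind}, $|\varrho_s|\le C_1\eps$. It\^o's formula for $X^2$ gives
\[
 \eps^2\mathsf T\le\ell_1^2+2C_1\ell_1\big(\sqrt{\mathsf N\mathsf T}+\eps\mathsf T\big),\qquad\text{whence}\qquad\mathsf T\le CL^2(\eps^2+\mathsf N).
\]
Next apply the product rule to $X\tilde p$. The covariation contributes
\[
 \eps\,\E_t\big[(p_{\tau_t}-p_t)(W_{\tau_t}-W_t)\big],
\]
which is at most $\eps\sqrt{\mathsf T}$ in absolute value, whether or not $p$ has jumps. Using $\mathsf T\le T$, we obtain
\[
 c_1\mathsf N\le2\ell_1+C\ell_1\mathsf T+C_1\eps\mathsf T+\eps\sqrt{\mathsf T}\le C\big(L\eps^2+\eps\sqrt{\mathsf T}\big).
\]
The two estimates give $\mathsf T\le CL^3\eps^2+CL^2\eps\sqrt{\mathsf T}$. Hence
\begin{equation}\label{exit}
 \E_t(\tau_t-t)\le CL^4\eps^2 .
\end{equation}

\textbf{Step 4.} We improve the two bounds on $I$ in \eqref{ind}. The process $p(1-p)$ is a supermartingale. At time $\tau_t$ it is at most $C\eta$, by Step 2 and because $p_T\in\{0,1\}$. So for $s\ge t$,
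\begin{equation}\label{tail}
 \E_t[p_s(1-p_s)]\le\PP(\tau_t>s\,|\,\mathcal F_t)+C\eta .
\end{equation}
Integrating in $s$ and using \eqref{exit} proves \eqref{key2}.

On $\{\tau_t>t+1/L\}$ we have $\tau_t=\tau_{t+1/L}$. Applying \eqref{exit} and Markov's inequality at the two times $t$ and $t+1/L$ yields
\[
 \PP(\tau_t>t+2/L\,|\,\mathcal F_t)\le CL^{10}\eps^4 .
\]
Split the integral defining $I_t$ at $(t+2/L)\wedge T$. On the later part, use \eqref{tail}. On the earlier part, use
\[
 p_s(1-p_s)\le p^\pm_s(1-p^\pm_s)+U_s^\pm+C\eta,
\]
together with \eqref{super} and $\E_tU^\pm_s\le U^\pm_t$. The result is
\begin{equation}\label{improve}
 I_t\le\frac CL\,U^\pm_t+CL^{10}\eps^4 .
\end{equation}

\textbf{Step 5.} We close the induction. Let $\delta=\eps^{l+3}$ and $s\in[(t_0-\delta)^+,t_0]$. The bound on the drift gives $|U^\pm_s-\E_sU^\pm_{t_0}|\le C\delta\eps^{-2}\le\eta$. Thus $U_s^\pm\ge-\eta$, by \eqref{super}. Also $I_s\le\delta+\E_sI_{t_0}$. By \eqref{key2} at time $t_0$, we get $I_s\le\eps$. By \eqref{improve} at time $t_0$, once $CC_1/L\le c_1$,
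\[
 C_1I_s\le c_1(U^\pm_s+\eta)+CL^{10}\eps^4\le c_1U_s^\pm+\ell/4 .
\]
So \eqref{ind} extends to $[(t_0-\delta)^+,T]$. After finitely many steps it holds on $[0,T]$, and Steps 2 and 4 give the lemma.
\end{proof}

\subsection{The selection theorem}
We can now state the main result. Recall that $\theta^*$ is defined by \eqref{flow}--\eqref{thetastar}.

\begin{theorem}\label{thm:main}
Suppose (H1)--(H3) hold. Then $\theta^0<\theta^*<\theta^1$. For every $l\ge4$ there are $\eps_0,C>0$ such that the following statements hold for all $0<\eps\le\eps_0$, all $\theta\in\R$ and every equilibrium.
\begin{itemize}
\item[(i)] The equilibrium is close to the one in which the realized regime is known in advance:
\[
 \E\sup_{t\le T}|x_t-x_t^\zeta|+\E\int_0^T|u_t-u_t^\zeta|\dd t\le C\eps^2\log^8(1/\eps).
\]
\item[(ii)] Suppose that $|\theta-\theta^*|\ge(2+T)\eps^2\log^2(1/\eps)$. Let $j=1$ if $\theta<\theta^*$, and $j=0$ if $\theta>\theta^*$. Then
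\[
 \PP(\zeta\ne j)+\E\sup_{t\le T}|x_t-x_t^j|+\E\int_0^T|u_t-u_t^j|\dd t\le C\eps^l .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Apply \eqref{chain} to $y^j=x^j-\chi$. This gives
\[
 \theta^j-\theta^*=\int_0^T\E^1\big[b^\top\lambda(t,y_t^j)\,\big(j-\varpi(a(t,y_t^j))\big)\big]\dd t .
\]
Since $0<\varpi<1$, (H3) implies $\theta^0<\theta^*<\theta^1$.

By \eqref{param}, \eqref{yeq}, Gronwall's inequality and \eqref{resp1}, we have for both values of $j$, $\PP^0$-almost surely,
\begin{equation}\label{stab}
 \E^1\sup_t|x_t-x^j_t|+\E^1\int_0^T|u_t-u_t^j|\dd t\le C\int_0^T|p_t-j|\dd t .
\end{equation}
By Lemma \ref{lem:reduce}, Lemma \ref{lem:key} applies. With $j=\zeta$, the right side of \eqref{stab} has mean $2C\,\E I_0$, so (i) follows from \eqref{key2}. For fixed $j$, its mean is $CT\,\PP(\zeta\ne j)$. Since $X_0=\theta^*-\theta$, statement (ii) follows from \eqref{key1} at $t=0$.
\end{proof}

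We now display the dependence of the critical value on the lump sum by writing $\theta^*(h)$.

\begin{corollary}\label{cor:lump}
Suppose (H1)--(H2) hold, and (H3) holds with $h+s$ in place of $h$ for every $s\in\R$. Then $s\mapsto\theta^*(h+s)$ is a continuous increasing bijection from $\R$ onto $(\theta^0,\theta^1)$. Consequently, for each $\theta\in(\theta^0,\theta^1)$ there is $s_\theta$ such that vanishing noise selects $(x^1,u^1)$ if $s>s_\theta$, and $(x^0,u^0)$ if $s<s_\theta$.
\end{corollary}
\begin{proof}
Let $Y^s$ be the Laplacian flow for $h+s$, started from $(0,\xi)$. Apply to it formula \eqref{chain} for $h$:
\begin{equation}\label{shift}
 \theta^*(h+s)-\theta^*(h)=\int_0^T\E^1\Big[b^\top\lambda(t,Y^s_t)\big\{\varpi(a(t,Y^s_t)+\gamma s)-\varpi(a(t,Y_t^s))\big\}\Big]\dd t .
\end{equation}
The right side is $O(|s|)$, and is positive for $s>0$. The same argument applies at every base point $h+s'$, which gives continuity and strict monotonicity. The paths $Y^s$ are bounded uniformly in $s$. Hence the weight $\varpi$ in their equation tends pointwise to $1$ as $s\to\infty$, and to $0$ as $s\to-\infty$. By dominated convergence, $\theta^*(h+s)$ tends to $\theta^1$ and $\theta^0$, respectively. Theorem \ref{thm:main} gives the last assertion.
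\end{proof}

\begin{remark}
i) For a risk-neutral agent, $\zeta h$ is an additive term outside its control, and has no effect on the equilibria at any noise level. Corollary \ref{cor:lump} requires no lower bound on $\gamma>0$. If $\varpi$ is replaced by its risk-neutral value $\varpi(0)=1/2$, the flow becomes linear and $\theta^*=(\theta^0+\theta^1)/2$.

ii) Formula \eqref{shift} remains valid when $s$ is a bounded function of $\alpha$. The gradient of $\theta^*$ with respect to $h$ is therefore
\[
 \alpha\mapsto\gamma\int_0^T\E^1\big[b^\top\lambda(t,Y^0_t)\,\varpi'(a(t,Y^0_t))\,\big|\,\alpha\big]\dd t .
\]
This ranks the nodes by how much a small payment, promised in regime $1$, reduces the set of thresholds for which that regime is selected.
\end{remark}

\section{Examples}\label{sec:ex}

We first give conditions under which Theorem \ref{thm:main} and Corollary \ref{cor:lump} apply. Let $\psi(t)=\bU(T,t)^*\phi$. Below, $c$ denotes a positive constant.

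\begin{lemma}\label{lem:H3}
In each of the following cases, (H3) holds for every bounded $h$.
\begin{itemize}
\item[(a)] The dimension $n$ is arbitrary, $b(t)^\top\psi(t)\ge c$ on $[0,T]\times[0,1]$ for a function $k^0$, and $k=sk^0$ with $s>0$ sufficiently small.
\item[(b)] We have $n=1$, $B\ne0$, $\phi\ge c$ and $k\le-c$, and $|D|+|\Gamma|+|\Gamma_f|$ is sufficiently small in terms of the remaining data other than $h$.
\end{itemize}
The inequality in (a) holds on every graphon for which (H2) holds if $n=1$, $B\ne0$, $\phi\ge c$, $k^0\le-c$, $D\ge0$, $H\le0$ and $H_f\le0$.
\end{lemma}
\begin{proof}
(a) The function $\psi$ solves \eqref{adj} without the terms containing $\nu$. Since $\kappa$, $b$ and $\bL$ are linear in $k$ and $\varpi'$ is bounded, the coefficients of these terms are $O(s^2)$. Thus $\|\lambda(t,y)-\psi(t)\|_\infty\le Cs^2$, uniformly in $y$ and $h$, and $b^\top\lambda\ge cs-Cs^3$.

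(b) If $D=\Gamma=\Gamma_f=0$, then $\bP$, $\bN$ and $\bL$ vanish, and $b$ is bounded below by a positive constant. Equation \eqref{adj} is then a scalar linear equation whose coefficient is bounded uniformly in $y$ and $h$. So $\lambda$ has a uniform positive lower bound. For small $D,\Gamma,\Gamma_f$, equation \eqref{ric2} is solvable, and $\bP$, $\bN$ and $\bL$ are small in $\mathcal K$. By Gronwall's inequality, both lower bounds persist.

For the last assertion, $\mathbf Y=-\bP$ satisfies
\[
 -\dot{\mathbf Y}=(A_0+A_\gamma)\mathbf Y+D\mathbf YG+K\mathbf Y^2-HG,\qquad\mathbf Y(T)=-H_fG .
\]
After removing the scalar term by an integrating factor, Picard iteration shows that $\mathbf Y$ has a nonnegative kernel. The same is then true of $\bN$. The linear equations for $-\kappa$ and $\psi$ now give positive lower bounds for both.
\end{proof}

Case (a) allows any coupling compatible with (H2) and the sign condition. Case (b) allows any $\gamma$, $T$ and size of $k$ for which \eqref{ric1} is solvable.

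\begin{example}\label{ex:explicit}
Let $n=1$, $B=R=\phi=1$ and $k=-1$, let $h$ be constant, and let $A$, $D$, $Q$, $Q_f$, $\Gamma$, $\Gamma_f$, $\sigma$ and $\xi$ vanish. Then
\[
 \dot x=u,\qquad\Lambda_0=\int_0^Tu^2\dd t+\zeta(h-2x_T).
\]
Assumptions (H1)--(H3) hold for all $\gamma>0$ and all $h$. We have $u^j=j$, $\theta^0=0$ and $\theta^1=T$. In regime $0$ the equilibrium value of $\Lambda_0$ is $0$, and in regime $1$ it is $h-T$. Here $\Delta=h-2x-(T-t)$. Along the Laplacian flow,
\[
 \dot\Delta=1-2\varpi(\gamma\Delta),\qquad\Delta(0)=h-T,\qquad\theta^*=\frac{h-\Delta(T)}2 .
\]
As $\gamma\to\infty$, $\Delta$ moves towards zero at unit speed, and stops if it arrives there. Hence
\[
 \lim_{\gamma\to0}\theta^*=\frac T2,\qquad\lim_{\gamma\to\infty}\theta^*=\min\Big\{T,\max\Big\{0,\frac h2\Big\}\Big\}.
\]
If $h\ge2T$ or $h\le0$, then for every $\theta\in(0,T)$ and all sufficiently large $\gamma$, vanishing noise selects the more costly of the two equilibria.
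\end{example}

\begin{remark}\label{rem:order}
Even in Example \ref{ex:explicit}, the best response does not preserve order. Take $h=T$. Let $E$ and $E'$ be independent events of probabilities $r$ and $1/2$, revealed at times $\delta$ and $T$. Compare the regimes $\zeta=1_E$ and $\zeta=1_{E\cap E'}$. By Theorem \ref{thm:br}, the optimal control equals $\mathbb Q(\zeta=1)$ on $[0,\delta)$, and vanishes afterwards outside $E$. As $\delta\to0$, the control on $E$ after time $\delta$ tends to $1$ in the first case and to $1/2$ in the second. The initial controls therefore tend to
\[
 r\qquad\text{and}\qquad\frac{re^{\gamma T/4}/2}{1-r+re^{\gamma T/4}},
\]
respectively. If $\gamma T>4\log2$ and $r,\delta$ are small, then the smaller regime variable produces a larger terminal state outside $E$, and a smaller one on $E$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have studied a risk-sensitive LQG GMFG of regime change with common noise on the threshold. Under (H1)--(H3), vanishing noise selects the regime indicated by a single forward equation, for every threshold other than $\theta^*$. The selection depends on cost levels that do not enter the two competing equilibria. The main step, Lemma \ref{lem:key}, uses the model only through \eqref{scalar}--\eqref{beta}.

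We have not proved uniqueness at a fixed noise level, nor identified the probabilities of the two regimes at $\theta=\theta^*$. The results concern the infinite population. Selection by exact Nash equilibria on finite networks, common noise in the controlled coordinates, and games in which (H3) fails are not covered.

\begin{thebibliography}{99}

\bibitem{BFP} K. Burdzy, D. M. Frankel and A. Pauzner, \emph{Fast equilibrium selection by rational players living in a changing world}, Econometrica \textbf{69} (2001).

\bibitem{CH} P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations}, SIAM J. Control Optim. \textbf{59} (2021).

\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, \emph{Mean field games with common noise}, Ann. Probab. \textbf{44} (2016).

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino, \emph{On the convergence problem in mean field games: a two state model without uniqueness}, SIAM J. Control Optim. \textbf{57} (2019).

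\bibitem{CDe} A. Cecchin and F. Delarue, \emph{Selection by vanishing common noise for potential finite state mean field games}, Comm. Partial Differential Equations \textbf{47} (2022).

\bibitem{CDi} A. Cecchin and J. Dianetti, \emph{Convergence for linear quadratic potential mean field games}, arXiv:2602.14842, 2026.

\bibitem{ChH} T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon mean-field games}, arXiv:2604.23313, 2026.

\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger, \emph{A selection principle for submodular potential mean field games}, arXiv:2612.15559, 2026.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom, \emph{Selection of equilibria in a linear quadratic mean-field game}, Stochastic Process. Appl. \textbf{130} (2020).

\bibitem{DL} F. Delarue and P. Lavigne, \emph{Robust mean-field games under entropy-based uncertainty}, arXiv:2603.18628, 2026.

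\bibitem{FM} P. C. Fife and J. B. McLeod, \emph{The approach of solutions of nonlinear diffusion equations to travelling front solutions}, Arch. Rational Mech. Anal. \textbf{65} (1977).

\bibitem{FP} D. M. Frankel and A. Pauzner, \emph{Resolving indeterminacy in dynamic settings: the role of shocks}, Quart. J. Econ. \textbf{115} (2000).

\bibitem{GCH} S. Gao, P. E. Caines and M. Huang, \emph{LQG graphon mean field games: analysis via graphon-invariant subspaces}, IEEE Trans. Automat. Control \textbf{68} (2023).

\bibitem{Gl} I. L. Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. \textbf{3} (1952).

\bibitem{G} P. J. Graber, \emph{A ``trembling hand perfect'' equilibrium for a certain class of mean field games}, arXiv:2506.11868, 2025.

\bibitem{GM} B. Guimaraes and S. Morris, \emph{Risk and wealth in a model of self-fulfilling currency attacks}, J. Monetary Econ. \textbf{54} (2007).

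\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006).

\bibitem{J} D. H. Jacobson, \emph{Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games}, IEEE Trans. Automat. Control \textbf{18} (1973).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007).

\bibitem{MGZ} S. Mohammadi, X. Gao and K. Zhang, \emph{Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games}, arXiv:2609.08677, 2026.

\bibitem{MB} J. Moon and T. Ba\c sar, \emph{Linear quadratic risk-sensitive and robust mean field games}, IEEE Trans. Automat. Control \textbf{62} (2017).

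\bibitem{MS} S. Morris and H. S. Shin, \emph{Global games: theory and applications}, Advances in Economics and Econometrics, Eighth World Congress, Cambridge University Press, 2003.

\bibitem{RF} X. Y. Ren and D. Firoozi, \emph{Risk-sensitive mean field games with common noise: a theoretical study with applications to interbank markets}, preprint, 2024.

\bibitem{SS} J. S\'akovics and J. Steiner, \emph{Who matters in coordination problems?}, Amer. Econ. Rev. \textbf{102} (2012).

\bibitem{TZB} H. Tembine, Q. Zhu and T. Ba\c sar, \emph{Risk-sensitive mean-field games}, IEEE Trans. Automat. Control \textbf{59} (2014).

\end{thebibliography}

\end{document}
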